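# The Computational Price of Truncation in Convex-Concave Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-Concave RL (CCRL) improves a policy by maximizing an importance-sampled objective that keeps the last $k$ of up to $H$ importance ratios. Its analysis does not bound the gap to the global optimum of this inner problem. We determine how small that gap can be made in polynomial time. Our setting has tabular policies, exact expectations, advantages bounded by one, and a strict per-state $\chi^2$ trust region of radius $\delta$. For $1<k<H$ and $\delta\le 1/(8k)$, the best worst-case gap is
$$\Theta\Bigl((H-k)\sqrt{(k-1)\min(k-1,H-k)}\;\delta^{3/2}\Bigr),$$
with absolute constants, unless P = NP. A single backward pass attains this bound, and it reaches any accuracy at $k=1$ and $k=H$.

We then classify all surrogates whose weights are multi-affine in the ratios and equal to one at the current policy. If the weights obey a renewal equation and stay positive, every stationary point is optimal and the backward pass finds one. If they violate the equation, then for $\delta<1/4$ global optimization is NP-hard, and finding a stationary point to exponentially small accuracy is CLS-hard. In particular, for $H\ge 2k-1$, every time-homogeneous surrogate in this class with window $k$ is hard, except the classical single-step one.

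## 1 Introduction

Policy optimization drives much of modern reinforcement learning, and its central design choice is the objective that each update maximizes. The single-step surrogate of Conservative Policy Iteration (CPI) is easy to optimize but biased (Kakade and Langford, 2002). Per-decision importance sampling (PDIS) is unbiased but has high variance (Precup et al., 2000). Keeping only the $k$ most recent importance ratios is a natural compromise.

Deshmukh et al. (2026) show that this $k$-step objective is a difference of convex functions of the log-ratios, and they optimize it by sequential convex programming (SCP). Their inner-loop theorem gives stationary limit points under a constraint qualification. Their outer-loop theorem, stated for $k=H$, has an error term $\epsilon_n$: the gap between the returned policy and the global optimum of the inner problem. They leave this gap unbounded. We ask how far any efficient solver can reduce it.

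Our idea is to compare how a surrogate weights the cost of an action with how it weights the later benefit. Exact PDIS uses the same probability of reaching the state for both, so dynamic programming applies. A sliding window forgets old ratios in between. It can charge the cost under the new visitation distribution and credit the benefit under the old one. This discrepancy can encode Max-Cut, and its size determines the accuracy that is achievable.

**Contributions.** All results concern the exact tabular program with a strict per-state $\chi^2$ trust region and advantages bounded by one.

**(1)** For every $1<k<H$ and $\delta\le1/(8k)$, we give an algorithm and an NP-hardness bound for the inner-solve gap that match up to an absolute constant (Theorems 3 and 4). For $k\le H/2$ both are of order $Hk\delta^{3/2}$.

**(2)** We assign to each normalized multi-affine surrogate an order $d\in\{3,4,\dots,\infty\}$. Consider small $\delta$ and instances with positive weights. If $d=\infty$, the program is solvable to any accuracy in polynomial time. Otherwise the best polynomial-time gap is $\Theta(\delta^{d/2})$ unless P = NP, and high-accuracy stationarity is CLS-hard (Theorems 3 and 5).

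**(3)** Reshaping the window does not help. For $H\ge2k-1$, CPI is the only time-homogeneous surrogate in this class with window $k$ and $d=\infty$ (Proposition 1).

## 2 Preliminaries

**Markov decision process.** We use a finite MDP of horizon $H$ whose state includes the time. Any discount is folded into the rewards. The current policy $\pi_n$ has full support, and $|A^{\pi_n}|\le1$. Expectations are under $\pi_n$ unless stated otherwise. For a candidate policy $\pi$, write
$$\pi_s=\pi(\cdot|s),\qquad \rho_t=\frac{\pi(A_t|S_t)}{\pi_n(A_t|S_t)},\qquad \xi_t=\rho_t-1,\qquad A_t^{\pi_n}=A^{\pi_n}(S_t,A_t).$$
Let $\rho_{a:b}=\prod_{t=\max(a,0)}^b\rho_t$ and $\xi_I=\prod_{t\in I}\xi_t$. Empty products equal one.

**The inner problem.** CCRL maximizes
$$J_k(\pi)=\mathbb E\sum_{t=0}^{H-1}\rho_{t-k+1:t}\,A_t^{\pi_n}$$
over $\mathcal F=\prod_s\mathcal F_s$. The set $\mathcal F_s$ consists of the distributions satisfying $\frac12\chi^2(\pi_s\|\pi_{n,s})\le\delta$ and a floor $\pi(a|s)\ge p_{\min}$, where $0<p_{\min}\le\min\pi_n$. The floor is inactive in all our hard instances, so the moving floor of CCRL does not affect them.

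Put $\theta=\sqrt{2\delta}$, and let $\mathcal H_t$ be the history through $S_t$. Every feasible policy satisfies
$$\mathbb E[\xi_t\mid\mathcal H_t]=0,\qquad \mathbb E[\xi_t^2\mid\mathcal H_t]\le\theta^2.\tag{1}$$

**Solution quality.** For a smooth objective $F$ on a compact convex set, define
$$\operatorname{gap}(\pi)=\max_{\pi'}F(\pi')-F(\pi),\qquad \operatorname{res}(\pi)=\max_{\pi'}\langle\nabla F(\pi),\pi'-\pi\rangle .$$
The gap is the inner-solve gap $\epsilon_n$. The residual vanishes exactly at the directionally stationary points of Deshmukh et al., because passing to log-ratios is a diffeomorphism.

**Computational model.** The input is the MDP and $\pi_n$, given as rational tables. In hardness statements, the horizon, the surrogate and $\delta$ are fixed and rational. We describe constructions with real numbers and round them to polynomially many bits. Rounding changes the objective and its gradient by an exponentially small amount, which every reduction tolerates. The class CLS equals PPAD $\cap$ PLS, and its complete problems are believed to have no polynomial-time algorithm.

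## 3 Importance-Weighted Surrogates and Their Order

Let $c$ assign a real number to each nonempty $I\subseteq\{0,\dots,H-1\}$, with $c(\{t\})=1$. Define
$$T_I=\mathbb E\bigl[\xi_IA^{\pi_n}_{\max I}\bigr],\qquad W_t=\sum_{I\subseteq\{0,\dots,t-1\}}c(I\cup\{t\})\,\xi_I .$$
Advantages have conditional mean zero, so
$$J_c(\pi):=\sum_Ic(I)\,T_I=\mathbb E\sum_tW_t\,\xi_tA_t^{\pi_n}=\mathbb E\sum_tW_t\,\rho_tA_t^{\pi_n}.$$
This covers every weight $W_t$ that is multi-affine in the earlier ratios and equals one at $\pi_n$.

We call an instance *positive* if $W_t>0$ for every $t$ and every feasible policy. For sliding windows, all instances are positive. For general $c$, an instance is positive once $\delta/\min\pi_n$ is small enough.

**Definition (Order).** Write $c_{jt}=c(\{j,t\})$. The *order* $d(c)$ is the smallest size of a set $I=\{t_0<\dots<t_m\}$ with
$$c(I)\ne c_{t_0t_1}c_{t_1t_2}\cdots c_{t_{m-1}t_m}.$$
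If there is no such set, $d(c)=\infty$.

| Surrogate | $c(I)$ | Order |
|---|---|---|
| CPI ($k=1$) | $\mathbf 1\{\#I=1\}$ | $\infty$ |
| Exact PDIS ($k=H$) | $1$ | $\infty$ |
| $\kappa$-greedy (Efroni et al., 2018) | $\kappa^{\max I-\min I}$ | $\infty$ |
| Sliding window, $1<k<H$ | $\mathbf 1\{\max I-\min I<k\}$ | $3$ |
| Taylor expansion, $1<K<H$ (Tang et al., 2020) | $\mathbf 1\{\#I\le K\}$ | $K+1$ |

For the sliding window, the product rule fails at $\{0,1,k\}$.

The order measures the failure of a renewal equation. Define the *defect*
$$D_t=W_t-1-\sum_{j<t}c_{jt}\,\xi_jW_j .\tag{2}$$
Its constant term is zero. For nonempty $I$ with $j=\max I$, its coefficient of $\xi_I$ is $c(I\cup\{t\})-c(I)c_{jt}$. Hence every monomial of $D_t$ has degree at least $d-1$, and all defects vanish identically if and only if $d=\infty$.

**Proposition 1 (Bounded windows).** Let $H\ge2k-1$. Suppose $c$ is invariant under time shifts and $c(I)=0$ whenever $\max I-\min I\ge k$. Then $d(c)=\infty$ only for CPI.

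The proof is in Appendix A.

## 4 Policy Optimization Using a Backward Pass

For a feasible policy $\bar\pi$ and a state $s$ at time $t$, define recursively
$$\bar Q(s,a)=A^{\pi_n}(s,a)+\sum_{t'>t}c_{tt'}\,\mathbb E\bigl[\bar U(S_{t'})\mid S_t=s,A_t=a\bigr],\qquad \bar U(s)=\langle\bar\pi_s-\pi_{n,s},\bar Q(s,\cdot)\rangle .$$
The vector $\bar Q(s,\cdot)$ depends on $\bar\pi$ only at later times.

**The algorithm.** The *backward pass* visits $t=H-1,\dots,0$. At each state it chooses $\bar\pi_s$ to maximize $\langle\bar\pi_s,\bar Q(s,\cdot)\rangle$ over $\mathcal F_s$, to accuracy $\varepsilon/H$. This is one small convex program per state, so the running time is polynomial in the input size and $\log(1/\varepsilon)$.

Its analysis rests on an extension of the performance-difference lemma of Kakade and Langford (2002). Superscripts indicate the policy whose ratios are used.

**Lemma 2 (Surrogate difference).** For all feasible $\pi$ and $\bar\pi$,
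$$J_c(\pi)-J_c(\bar\pi)=\sum_t\mathbb E\bigl[W_t^\pi\,\langle\pi_{S_t}-\bar\pi_{S_t},\bar Q(S_t,\cdot)\rangle\bigr]+\sum_t\mathbb E\bigl[(D_t^\pi-D_t^{\bar\pi})\,\bar U(S_t)\bigr].\tag{3}$$

On a positive instance, the backward pass makes the first sum at most $\varepsilon$, leaving only the defect. For sliding windows its contribution is governed by
$$\ell_*=\min(k-1,H-k),\qquad \Lambda=(H-k)\sqrt{(k-1)\,\ell_*}.$$

**Theorem 3 (Guarantees of the backward pass).** On a positive instance, the following hold.

1. If $d(c)=\infty$, the output has gap and residual at most $\varepsilon$, and every stationary point is a global maximizer.
2. If $d(c)=d<\infty$ and $\delta\le1/2$, the output has gap at most $C_c\,\delta^{d/2}+\varepsilon$, where $C_c$ depends only on $c$.
3. For the sliding window with $\delta\le1/(8k)$, the output has gap at most $13\,\Lambda\,\delta^{3/2}+\varepsilon$.

The proofs are in Appendix A. At $k=H$, part 1 reduces to ordinary dynamic programming. The gap in CCRL's outer-loop theorem is therefore zero at every stationary point of the inner problem.

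**What the pass optimizes.** The pass reads only the pair coefficients $c_{jt}$. Exactly one surrogate of infinite order has the same pair coefficients as the window. Its weights are
$$\widetilde W_t=1+\sum_{j=\max(0,t-k+1)}^{t-1}\xi_j\widetilde W_j .$$
It keeps $T_I$ whenever *consecutive* elements of $I$ are fewer than $k$ steps apart. Its memory is unbounded, but its variance need not grow with the horizon. If $2(k-1)\delta<1$, then (1) and induction give $\mathbb E\widetilde W_t^2\le1/(1-2(k-1)\delta)$.

## 5 Lower Bounds

We first match part 3 of Theorem 3 in all three parameters $H$, $k$ and $\delta$. We then match part 2 for every surrogate of finite order.

### 5.1 Sliding windows: the optimal inner-solve gap

The construction has three phases. In the first, the vertices of a graph steer the process toward or away from their edges. In the second, each edge decides how much to pay for access to the third phase, where a reward is collected. The price is set so that payment and reward cancel in the true return. The window, however, includes the first phase when it counts the payment and omits it when it counts the reward. What remains is the cut objective.

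**Theorem 4 (Hardness of the window objective).** Fix $1<k<H$ and $0<\delta\le1/(8k)$. It is NP-hard to find a feasible policy whose gap for $J_k$ is at most $10^{-6}\Lambda\,\delta^{3/2}$. This holds with two actions and uniform $\pi_n$.

The proof is in Appendix B. For scale, $|J_k|\le H\sqrt{2\delta}$ on every instance. For $k\le H/2$, the unavoidable gap is thus a fraction $\Theta(k\delta)$ of this range. That is also the order of the worst-case variance of the window's importance weights. The theorem applies even at $k=H-1$, where exactly one ratio is deleted from one term of exact PDIS.

### 5.2 General surrogates: a dichotomy

Any failure of the product rule lets the surrogate encode a bilinear program over a product of discs (Appendix C). This makes even stationarity hard.

**Theorem 5 (Hardness at finite order).** Fix $c$ of finite order $d$ and $0<\delta<1/4$. There is $a_c>0$, depending only on $c$, such that the following hold with three actions and uniform $\pi_n$.

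1. Some instance has a local maximizer with gap at least $a_c\delta^{d/2}$.
2. It is NP-hard to find a feasible policy with gap at most $a_c\delta^{d/2}$.
3. Given $\varepsilon>0$ in binary, it is CLS-hard to find a feasible policy with residual at most $\varepsilon$.

These instances satisfy $|\xi_t|\le2\sqrt\delta$, so they are positive for small $\delta$. Theorems 3 and 5 therefore give a complete classification.

**Corollary 6 (Dichotomy).** Fix $c$ and a sufficiently small $\delta$, and consider positive instances. All stationary points of all instances are globally optimal if and only if $d(c)=\infty$. Moreover, in time polynomial in the input size and $\log(1/\varepsilon)$:

- gap $\varepsilon$ is attainable if and only if $d(c)=\infty$, assuming P $\ne$ NP;
- residual $\varepsilon$ is attainable if and only if $d(c)=\infty$, assuming CLS is not solvable in polynomial time.

Under the last assumption, no replacement for SCP reaches stationarity in such time for any $1<k<H$. This is already true at $k=2$ and $H=3$.

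## 6 Related Work

The closest work is Deshmukh et al. (2026). They note that difference-of-convex programs are NP-hard in general, but prove no hardness for their own program. Tomczak et al. (2019) and Yoon et al. (2026) study the bias and variance of partial importance corrections. The population objective of Yoon et al. has the same coefficients as the sliding window, although our hard instances use merging trajectories, which their token trees lack. The expansion in products of $\rho_t-1$ comes from Tang et al. (2020).

Special cases of Theorem 3(1) are known. They include the $\kappa$-greedy step (Efroni et al., 2018) and the optimality of stationary points of the exact return (Agarwal et al., 2021; Bhandari and Russo, 2024). The order plays a role similar to solubility in limited-memory influence diagrams (Lauritzen and Nilsson, 2001).

Our reductions start from Håstad (2001) and Fearnley et al. (2024). Anagnostides et al. (2026) prove that finding KKT points of bilinear polynomials is CLS-complete. We need a bipartite version over discs, which Appendix D derives directly from Fearnley et al.

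## 7 Conclusion

Truncating importance weights has a computational cost in addition to its bias. For the exact tabular CCRL program with $1<k<H$ and $\delta\le1/(8k)$, the best polynomial-time gap is $\Theta(\Lambda\delta^{3/2})$ unless P = NP. Among normalized multi-affine surrogates with positive weights and small trust regions, a renewal equation separates the tractable ones from the hard ones.

**Limitations and open directions.** The bounds are worst-case and concern the surrogate's value. They do not say that an approximate solution has poor true return. The backward pass needs the transition model and a trust region that factors over states. We do not treat sampled objectives, clipped or tempered weights, or the asymptotic rate of SCP on a fixed instance. The constants in Theorems 3 and 4 are far apart, and the optimal gap for $k\delta\gg1$ remains open.

---

**Appendix guide.**

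- Appendix A: bounded windows and the backward pass.
- Appendix B: the lower bound for sliding windows.
- Appendix C: encoding disc programs, and the proof of Theorem 5.
- Appendix D: hardness of stationarity for disc programs.

## A Proofs for Sections 3 and 4

### A.1 Proof of Proposition 1

Suppose $d(c)=\infty$ and $c_{0g}\neq0$ for some $1\le g<k$. The set $\{0,g,2g,\dots,\lceil k/g\rceil g\}$ has its largest element in $[k,2k-2]$, so it fits in the horizon and has coefficient zero. By shift invariance and the product rule, that coefficient is a power of $c_{0g}$, a contradiction. Hence all pair coefficients vanish. The product rule then gives $c(I)=0$ whenever $|I|\ge2$. ∎

### A.2 Proof of Lemma 2

Abbreviate $\bar Q_t=\bar Q(S_t,A_t)$ and $\bar U_t=\bar U(S_t)$, and take all ratios from $\pi$. The Markov property and (2) give
$$\sum_t\mathbb E[W_t\xi_t\bar Q_t]=J_c(\pi)+\sum_{t<t'}c_{tt'}\mathbb E[W_t\xi_t\bar U_{t'}]=J_c(\pi)+\sum_t\mathbb E[(W_t-1-D_t)\bar U_t].$$
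Therefore
$$J_c(\pi)=\sum_t\mathbb E[W_t(\xi_t\bar Q_t-\bar U_t)]+\sum_t\mathbb E[(1+D_t)\bar U_t].$$
The weight $W_t$ is $\mathcal H_t$-measurable, and
$$\mathbb E[\xi_t\bar Q_t-\bar U_t\mid\mathcal H_t]=\langle\pi_{S_t}-\bar\pi_{S_t},\bar Q(S_t,\cdot)\rangle.$$
Subtracting the same identity at $\pi=\bar\pi$ proves (3). ∎

### A.3 Proof of Theorem 3

Let $\bar\pi$ be the output of the pass. Since $W_t>0$ and $\mathbb EW_t=1$, the first sum in (3) is at most $\varepsilon$ for every feasible $\pi$.

*Part 1.* The second sum vanishes, which bounds the gap. Now let $\bar\pi$ be any feasible policy. By (3), the derivative of $J_c$ at $\bar\pi$ toward $\pi$ is
$$\sum_s\omega(s)\langle\pi_s-\bar\pi_s,\bar Q(s,\cdot)\rangle,\qquad \omega(s)=\mathbb E[W_t^{\bar\pi}\mathbf 1\{S_t=s\}],$$
where $t$ is the time of $s$. The weights $\omega(s)$ sum to $H$, which bounds the residual of the output. They are positive at reachable states. So if $\bar\pi$ is stationary, every inner product at a reachable state is nonpositive, and (3) gives $J_c(\pi)\le J_c(\bar\pi)$.

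*Part 2.* Here $\theta\le1$. By Cauchy–Schwarz, $|\bar U(s)|\le\theta\max_a|\bar Q(s,a)|$. Backward induction then gives $|\bar U|=O(\theta)$, with a constant depending only on $c$. By (1), $\mathbb E\xi_I^2\le\theta^{2|I|}$, so $\mathbb E|D_t|=O(\theta^{d-1})$ for every feasible policy. The second sum in (3) is therefore $O(\theta^d)$.

*Part 3.* Here $k\theta^2\le1/4$.

*Step 1 (Size of the defect).* We have $W_t=\rho_{t-k+1:t-1}$. Telescoping gives
$$W_t-1=\sum_{j=\max(0,t-k+1)}^{t-1}\xi_j\,\rho_{t-k+1:j-1}.$$
Thus $D_t=0$ for $t<k$, and for $t\ge k$,
$$D_t=\sum_{j=t-k+1}^{t-1}(1-\rho_{j-k+1:t-k})\,\rho_{t-k+1:j-1}\,\xi_j .$$
The summands are orthogonal by (1). The first product in a summand has $p=\min(t-j,t-k+1)\le\ell_*$ factors, so
$$\mathbb E(1-\rho_{j-k+1:t-k})^2\le(1+\theta^2)^p-1\le p\theta^2(1+\theta^2)^{p}.$$
The two products together have at most $k-1$ factors. Successive conditioning therefore gives
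$$\mathbb ED_t^2\le(k-1)\,\ell_*\theta^4(1+\theta^2)^{k-1}\le e^{1/4}(k-1)\,\ell_*\theta^4 .$$

*Step 2 (Size of $\bar U$).* For a random variable $Y$, put $\Delta_tY=\mathbb E[Y\mid\mathcal H_t,A_t]-\mathbb E[Y\mid\mathcal H_t]$. These are orthogonal martingale differences, so $\sum_t\mathbb E(\Delta_tY)^2\le\mathbb EY^2$. The definition of $\bar U$ gives
$$\bar U_t=\mathbb E\Bigl[\xi_t\Bigl(A_t^{\pi_n}+\sum_{t<t'<\min(t+k,H)}\Delta_t\bar U_{t'}\Bigr)\Bigm|\mathcal H_t\Bigr].$$
Let $N^2=\sum_{t\ge k}\mathbb E\bar U_t^2$. By Cauchy–Schwarz and the triangle inequality in $L^2$,
$$N\le\theta\sqrt{H-k}+\theta\Bigl(k\sum_{t'>t\ge k}\mathbb E(\Delta_t\bar U_{t'})^2\Bigr)^{1/2}\le\theta\sqrt{H-k}+\theta\sqrt k\,N .$$
Since $\theta\sqrt k\le1/2$, we obtain $N\le2\theta\sqrt{H-k}$.

*Step 3 (Collecting).* Step 1 applies to both $\pi$ and $\bar\pi$. By Cauchy–Schwarz, the second sum in (3) is at most
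$$2e^{1/8}\theta^2\sqrt{(k-1)\ell_*}\,\sqrt{H-k}\;N\le4e^{1/8}\Lambda\theta^3\le13\,\Lambda\,\delta^{3/2}.\qquad∎$$

## B Proof of Theorem 4

Håstad (2001) shows that approximating Max-Cut within any factor above $16/17$ is NP-hard. A maximum cut contains at least half of the edge set $E$. It is therefore NP-hard to find a cut within $|E|/50$ edges of the maximum.

Orient each edge $e$ as $(e^+,e^-)$. For vertex values $x_i\in[-\lambda,\lambda]$, averaging over a uniform threshold shows that the best threshold cut has at least
$$\frac1{2\lambda}\sum_e|x_{e^+}-x_{e^-}|\tag{4}$$
edges.

The actions are $\pm1$ and $\pi_n$ is uniform. A policy is feasible exactly when its mean action at every state lies in $[-\theta,\theta]$. Recall that $k\theta^2\le1/4$, so any floor $p_{\min}\le1/4$ is inactive.

*Step 1 (Pooling decisions).* A *poll* of length $L\le k$ lasts $L$ steps, and its state records the running sum of its actions. If the final sum is $\Sigma$, the last transition draws a sign with mean
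$$h(\Sigma)=\max(-1,\min(1,\Sigma/w)),\qquad w=2\lceil\sqrt L\rceil .$$
The sign has mean zero under $\pi_n$. By symmetry, its extreme means over feasible policies are $\pm\lambda_L$ for some $\lambda_L$. We claim that
$$\lambda_L\ge\theta\sqrt L/8.\tag{5}$$

Let the actions be independent with mean $\tau\in[0,\theta]$, and let $\Sigma'$ be the sum of $L-1$ of them. Then
$$\frac{d}{d\tau}\mathbb E_\tau h(\Sigma)=\frac L2\,\mathbb E_\tau[h(\Sigma'+1)-h(\Sigma'-1)]\ge\frac Lw\Pr\nolimits_\tau(|\Sigma'|<w).$$
We have $\mathbb E_\tau\Sigma'^2\le L+L^2\theta^2\le5L/4$ and $w^2\ge4L$. By Markov's inequality the probability exceeds $1/2$. Since $w\le4\sqrt L$, integrating over $\tau$ gives (5).

*Step 2 (One block).* Put
$$\ell=\lceil\ell_*/4\rceil,\qquad L=k-2\ell+1,\qquad \beta=\ell\theta.$$
Then $2\ell-1\le(\ell_*+1)/2\le\min(k/2,H-k)$. Hence $L\ge k/2\ge\ell$ and $k+2\ell-1\le\min(H,2k)$.

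A block lasts $k+2\ell-1$ steps and has three phases. Between phases and in the sink, actions have no effect. Rewards are zero unless specified.

- **Times $0,\dots,\ell-1$.** Draw a vertex $i$ with probability $\deg(i)/(2|E|)$ and run its own poll of length $\ell$. In the last transition, also draw a uniform edge $e$ incident to $i$. If the sign is $+$ and $i=e^+$, or the sign is $-$ and $i=e^-$, move to a state that remembers only $e$. Otherwise move to the sink.
- **Times $2\ell-1,\dots,k-1$.** Run the poll of edge $e$, of length $L$. Its last step has reward $-\beta h(\Sigma)/2$. If the sign is $-$, move to the sink.
- **Times $k+\ell-1,\dots,k+2\ell-2$.** There is one state besides the sink at each time, and its reward equals the action.

The value of $\pi_n$ is zero outside the edge polls and at their first states. Advantages are thus zero in the first phase and at most one in magnitude in the third. In the second phase they are at most $\beta/(2w)\le1$ in magnitude, because $h$ is $1/w$-Lipschitz.

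*Step 3 (The objective of a block).* Let $x_i$ and $z_e$ be the mean signs of the vertex and edge polls under $\pi$. Let $u\le\beta$ be the sum of the mean actions in the third phase. These quantities are controlled by disjoint sets of states. Edge $e$ is reached with probability
$$\frac{1}{2|E|}\Bigl(1+\frac{x_{e^+}-x_{e^-}}2\Bigr)\ \text{ under }\pi,\qquad \frac1{2|E|}\ \text{ under }\pi_n.$$

The terms of $J_k$ with $t<k$ are untruncated, so they telescope to the expected reward of the second phase under $\pi$. Each window in the third phase starts at a time in $[\ell,2\ell-1]$. It contains the whole edge poll and none of the vertex poll. The block therefore contributes
$$-\frac{\beta}{4|E|}\sum_e\Bigl(1+\frac{x_{e^+}-x_{e^-}}2\Bigr)z_e+\frac u{4|E|}\sum_e(1+z_e)\;\le\;\frac\beta4+\frac\beta{8|E|}\sum_ez_e(x_{e^-}-x_{e^+}),$$
with equality at $u=\beta$.

Put $\sigma=\beta\lambda_\ell\lambda_L/4$. By (4), the contribution is at most $\beta/4+\sigma\cdot\mathrm{cut}/|E|$, where $\mathrm{cut}$ is the size of the best threshold cut of $x$. Choosing extreme means along a maximum cut attains $\beta/4+\sigma\cdot\mathrm{maxcut}/|E|$. The $x_i$ are computable from $\pi$ in polynomial time. So a block gap of at most $\sigma/50$ yields a cut within $|E|/50$ of the maximum.

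*Step 4 (Repeating the block).* Concatenate $B=\lfloor H/(k+2\ell-1)\rfloor\ge\max(1,H/(4k))$ blocks, and pad with idle steps. Each block starts with a fresh vertex, independently of the past. Ratios from earlier blocks contribute an independent factor of mean one, so $J_k$ is the sum of the block objectives. A total gap of at most $B\sigma/50$ forces some block to have gap at most $\sigma/50$.

If $\ell_*=H-k$, then $B\ell\ge(H-k)/4$. Otherwise $\ell\ge k/8$, and $B\ell\ge H/32$. Using (5) and $\ell L\ge\ell_*k/8$, in both cases
$$B\sigma\ge\frac{B\ell\sqrt{\ell L}\,\theta^3}{256}\ge\frac{\Lambda\,\delta^{3/2}}{8192}.$$
Finally $1/(50\cdot8192)>2\cdot10^{-6}$, which leaves room for rounding $\beta$. ∎

## C Encoding Disc Programs

A *disc program* maximizes
$$F(x,z)=\sum_{i,j}M_{ij}x_{i1}z_{j1}+\sum_i\langle a_i,x_i\rangle+\sum_j\langle b_j,z_j\rangle$$
over $x_1,\dots,x_n$ and $z_1,\dots,z_{n'}$ in the closed unit disc of $\mathbb R^2$. We scale it so that $\sum|M_{ij}|+\sum\|a_i\|+\sum\|b_j\|\le1$.

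**Lemma 7 (Encoding).** Let $c$ have finite order $d$, and let $\delta<1/4$. There is $\eta>0$, depending only on $c$, with the following property. From any disc program one can build an instance of polynomial size, with three actions and uniform $\pi_n$, in which each feasible policy $\pi$ determines a point $(x,z)$, and:

- (a) $\operatorname{gap}(\pi)\ge\frac12(\eta\theta)^d\operatorname{gap}_F(x,z)$;
- (b) each local maximizer of $F$ comes from a local maximizer of $J_c$;
- (c) $\operatorname{res}_F(x,z)\le C\operatorname{res}(\pi)$, where $C$ depends only on $c$ and $\delta$.

*Proof.* Implied constants depend only on $c$.

*Step 1 (A smallest violation).* Take a set of size $d$ that violates the product rule. At all other times, copy the state and give zero reward, whatever the action. Every $T_I$ containing such a time vanishes, by averaging over the action at that time.

We may therefore relabel the chosen times as $0,\dots,m$, where $m=d-1\ge2$. By minimality, for nonempty $I\subseteq\{2,\dots,m\}$,
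$$c(\{0,1\}\cup I)-c_{01}\,c(\{1\}\cup I)=\begin{cases}\kappa\neq0,&I=\{2,\dots,m\},\\0,&\text{otherwise.}\end{cases}\tag{6}$$

*Step 2 (The MDP).* Assign to the three actions vectors $e(a)\in\mathbb R^2$ of length $\sqrt2$ that form an equilateral triangle. Under $\pi_n$ they have mean zero and identity covariance. The feasible choices at a state are exactly $\xi=\theta\langle v,e(a)\rangle$ with $v$ in the unit disc. In particular $|\xi|\le2\sqrt\delta<1$, and a small floor is inactive.

Let $\nu_{ij}$ be the probability distribution proportional to
$$|M_{ij}|+\|a_i\|/n'+\|b_j\|/n+1/(nn'),$$
with marginals $\nu_i$ and $\nu'_j$. Then $|M_{ij}|\le2\nu_{ij}$, $\|a_i\|\le2\nu_i$ and $\|b_j\|\le2\nu'_j$.

The process starts in $X_i$ with probability $\nu_i$ and follows the table below. All remaining probability goes to a sink with zero reward.

| State | Time | Reward | Transition |
|---|---|---|---|
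| $X_i$ | $0$ | $\langle\alpha_i,e(a)\rangle$ | to $Z_j$ with probability $(\nu_{ij}+\eta M_{ij}e_1(a))/(2\nu_i)$ |
| $Z_j$ | $1$ | $\langle\beta_j,e(a)\rangle$ | to $Y_2$ with probability $(1+\eta\langle\zeta_j,e(a)\rangle)/2$ |
| $Y_t$ | $2\le t\le m$ | $e_1(a)/2$ | if $t<m$, to $Y_{t+1}$ with probability $(1+\eta e_1(a))/2$ |

The vectors $\alpha_i,\beta_j,\zeta_j$ are chosen in Step 4. Rewards have mean zero under $\pi_n$, so advantages equal rewards. Let $x_i$ and $z_j$ be the disc variables at $X_i$ and $Z_j$. Let $u_t$ be the first coordinate of the disc variable at $Y_t$.

*Step 3 (The objective).* Put $\tau=\eta\theta$ and $\mu_j=\sum_iM_{ij}x_{i1}$. For $I_0\subseteq\{0,1\}$, define
$$\Gamma_{I_0}(u)=\sum_{\emptyset\ne I\subseteq\{2,\dots,m\}}c(I_0\cup I)\,2^{-\max I}\prod_{t\in I}(\tau u_t).$$
Multiplying along the paths of the MDP gives
$$T_{\{0\}}=\theta\sum_i\nu_i\langle\alpha_i,x_i\rangle,\qquad T_{\{1\}}=\frac\theta2\sum_j\nu'_j\langle\beta_j,z_j\rangle,\qquad T_{\{0,1\}}=\frac{\theta\tau}2\sum_j\mu_j\langle\beta_j,z_j\rangle .$$
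For nonempty $I\subseteq\{2,\dots,m\}$, it gives
$$T_{I_0\cup I}=\frac{\theta}{2\tau}\,P_{I_0}\,2^{-\max I}\prod_{t\in I}(\tau u_t),$$
where
$$P_\emptyset=1,\quad P_0=\tau\sum_j\mu_j,\quad P_1=\tau\sum_j\nu_j'\langle\zeta_j,z_j\rangle,\quad P_{01}=\tau^2\sum_j\mu_j\langle\zeta_j,z_j\rangle .$$
Summing with the coefficients $c$,
$$\frac2\theta J_c=\frac{\Gamma_\emptyset}\tau+2\sum_i\nu_i\langle\alpha_i,x_i\rangle+\Gamma_0\sum_j\mu_j+\sum_j\nu'_j\langle\beta_j+\Gamma_1\zeta_j,z_j\rangle+\tau\sum_j\mu_j\langle c_{01}\beta_j+\Gamma_{01}\zeta_j,z_j\rangle.\tag{7}$$

*Step 4 (Matching coefficients).* By (6), $\Gamma_{01}(\mathbf 1)-c_{01}\Gamma_1(\mathbf 1)=\kappa2^{-m}\tau^{m-1}$. With $f=(1,0)$ and $\sigma=\eta\tau^m$, set
$$\zeta_j=\frac{2^m\eta}\kappa\Bigl(f-\frac{c_{01}\tau\,b_j}{\nu'_j}\Bigr),\qquad \beta_j=\frac{\sigma b_j}{\nu_j'}-\Gamma_1(\mathbf 1)\zeta_j,\qquad \alpha_i=\frac{\sigma a_i-\Gamma_0(\mathbf 1)\bigl(\sum_jM_{ij}\bigr)f}{2\nu_i}.$$
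All three have norm $O(\eta)$. For small $\eta$ the transitions are therefore valid and the advantages are bounded by one.

These choices give $c_{01}\beta_j+\Gamma_{01}(\mathbf 1)\zeta_j=(\sigma/\tau)f$. Substituting into (7),
$$J_c(x,z,\mathbf 1)=\text{const}+\tfrac12(\eta\theta)^dF(x,z).\tag{8}$$

*Step 5 (Forcing $u=\mathbf 1$).* The derivative of (7) in $u_t$ is $2^{-t}+O(\eta)$, uniformly over feasible policies. For small $\eta$, we therefore have $\partial J_c/\partial u_t\ge\theta2^{-m-2}$ everywhere. So $J_c(x,z,u)\le J_c(x,z,\mathbf 1)$, and (8) gives (a) and (b).

For (c), the residual is a sum of nonnegative terms, one per state. The terms of the states $Y_t$ give
$$\sum_t(1-u_t)\le2^{m+2}\operatorname{res}(\pi)/\theta.$$
By (7), replacing $u$ with $\mathbf 1$ changes the gradients in the blocks $x_i$ and $z_j$ by vectors whose norms sum to $O(\sum_t(1-u_t))$. Equation (8) now gives (c). ∎

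**Proof of Theorem 5.** Take $a_c=\eta^d/200$.

For part 1, use $F=\frac23x_{11}z_{11}+\frac13x_{11}$. The point $x_{11}=z_{11}=-1$ is a local maximizer with gap $2/3$. Apply Lemma 7(a) and (b).

For part 2, take one variable $x_i$ per vertex and one variable $z_j$ per edge $j=(j^+,j^-)$, and use
$$F=\frac1{2|E|}\sum_jz_{j1}(x_{j^+,1}-x_{j^-,1}).$$
By (4), $\max F=\mathrm{maxcut}/|E|$, and a point with gap at most $1/50$ yields a cut within $|E|/50$ of the maximum. Apply Lemma 7(a).

Part 3 follows from Lemma 7(c) and Lemma 8 below. ∎

## D Stationary Points of Disc Programs

**Lemma 8.** Given a disc program and $\varepsilon>0$ in binary, finding a point with residual at most $\varepsilon$ is CLS-hard.

*Proof.* Fearnley et al. (2024) show that the following problem, stated here on a rescaled box, is CLS-hard. Given a quadratic $q$ and $\tau\in(0,1]$ in binary, find $v\in[-1,1]^n$ such that for every $i$,
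$$v_i<1\ \Rightarrow\ \partial_iq(v)\le\tau,\qquad v_i>-1\ \Rightarrow\ \partial_iq(v)\ge-\tau.\tag{9}$$

After scaling $q$ and $\tau$, write $\nabla q(v)=Pv+b$ with $\sum|P_{ij}|+\sum|b_i|\le1$. The matrix $P+\mathrm{Id}$ is diagonally dominant. So it equals $\sum_l\omega_lm_lm_l^\top$, where $\omega_l>0$ and each $m_l\in\{0,\pm1\}^n$ has one or two nonzero entries. Note that $\sum_l\omega_l|m_{li}|=1+P_{ii}\le2$.

*Step 1 (Building the walls of the box).* Let $\psi(u)=u/\sqrt{1+u^2}$ and $\phi(u)=u-\psi(u)$. The function $\phi$ is odd. On $[0,\infty)$ it is convex, and $0\le\phi(u)\le\min(u,u^3/2)$. Also,
$$\int_0^\infty\phi(t)\,t^{-3}\,dt=\Bigl[\tfrac{\sqrt{1+t^2}-1}{t}\Bigr]_0^\infty=1 .$$
For an integer $N$, put $t_j=e^{j/N}$, $w_j=t_j^{-2}/N$ and $G(u)=\sum_{|j|\le N^2}w_j\phi(t_ju)$. We claim that
$$G(u)=u|u|+O(e^{-N})\quad\text{on }[-3,3].$$

This is the standard trapezoidal-rule argument (Trefethen and Weideman, 2014). For $u>0$, the sum over all $j\in\mathbb Z$ equals $u^2N^{-1}\sum_jg(j/N+\log u)$, where $g(s)=\phi(e^s)e^{-2s}$ has integral one. On the strip $|\operatorname{Im}s|\le\pi/4$, the function $g$ is analytic and $O(e^{-|\operatorname{Re}s|})$. Its Fourier transform at frequency $y$ is therefore $O(e^{-\pi|y|/4})$. By Poisson summation, the full sum is $u^2(1+O(e^{-N}))$. The omitted terms total $O(e^{-N})$ by the bounds on $\phi$, and oddness handles $u\le0$.

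Define $B(u)=G(u+1)+G(u-1)-4u$. On $[-2,2]$,
$$B(u)=2\operatorname{sgn}(u)(|u|-1)_+^2+O(e^{-N}).\tag{10}$$
The function $B$ is odd, and it is convex on $[1,\infty)$. For large $N$ we have $B(1)\le1/2$ and $B(2)\ge3/2$. Convexity then gives $B(u)\ge u/2$ for all $u\ge2$.

*Step 2 (The program).* Let $K=16/\tau^2$ and $K'=1+K(2\sum_jw_jt_j-4)$. We have $K'\ge1$, since $\sum_jw_jt_j\ge G(3)/3>2$. For a small $r>0$, write $v_i=x_{i1}/r$.

A *unit* $(\omega,\lambda)$, where $\omega>0$ and $\lambda$ is affine in $v$, is a new disc variable $z$ together with the term $\omega(z_1\lambda(v)+z_2)$. Let $F$ be the sum of $\langle b,v\rangle+K'r^{-2}\sum_ix_{i2}$ and the units
$$\bigl(\omega_l/r^2,\ r\langle m_l,v\rangle\bigr)\ \text{ for all }l,\qquad \bigl(Kw_j/t_j,\ t_j(v_i\pm1)\bigr)\ \text{ for all }i,\ |j|\le N^2\text{ and both signs}.$$
Up to scaling, $F$ is a disc program. We will take $N$ and $\log(1/r)$ to be $O(\log(2/\tau))$, so it has polynomial size.

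*Step 3 (Stationarity equations).* Consider a point with residual at most $\varepsilon$. In each block, the gradient $g$ has a fixed positive second coordinate, which is at least $2^{-\mathrm{poly}}$. The block variable $y$ satisfies $\|g\|-\langle g,y\rangle\le\varepsilon$, and hence
$$\bigl\|y-g/\|g\|\bigr\|^2\le2\varepsilon/\|g\|.$$

Replace each $x_i$ by its normalized gradient, and define $v$ from the new point. Then $x_{i2}=\sqrt{1-r^2v_i^2}>0$ and $\partial F/\partial v_i=K'v_i/x_{i2}$. Each unit satisfies $z_1=\psi(\lambda(v))$ up to an error of $2^{\mathrm{poly}}\sqrt\varepsilon$. We also have
$$K\sum_{j,\pm}w_j\psi(t_j(v_i\pm1))=(K'-1)v_i-KB(v_i).$$
Combining these facts gives, up to an error of $2^{\mathrm{poly}}\sqrt\varepsilon$,
$$b_i+\sum_l\omega_lm_{li}\frac{\psi(r\langle m_l,v\rangle)}r-v_i=KB(v_i)+K'v_i\Bigl(\frac1{\sqrt{1-r^2v_i^2}}-1\Bigr).\tag{11}$$
We choose $\varepsilon=2^{-\mathrm{poly}}$ last, so that this error is at most $\tau/8$.

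*Step 4 (Decoding).* Suppose $V=\|v\|_\infty\ge2$, attained at coordinate $i$. Since $|\psi(u)|\le|u|$, the left side of (11) has magnitude at most $1+5V$. Both terms on the right have the sign of $v_i$, so the right side has magnitude at least $KV/2\ge8V$. This contradiction shows that $\|v\|_\infty<2$.

Equations (10) and (11) now give
$$\bigl|\partial_iq(v)-2K\operatorname{sgn}(v_i)(|v_i|-1)_+^2\bigr|\le\tau/8+O(Ke^{-N}+K'r^2).$$
Choose $N$ and then $r$ so that the right side is at most $\tau/4$. The bound $\tau/2$ then holds for a sufficiently accurate rational approximation of $v$, which we use from now on.

Since $|\partial_iq(v)|\le2$, we get $(|v_i|-1)_+\le\sqrt{2/K}\le\tau/2$. Clipping $v$ to $[-1,1]^n$ therefore changes each partial derivative by at most $\tau/2$. Before clipping, $v_i<1$ implies $\partial_iq(v)\le\tau/2$, and $v_i>-1$ implies $\partial_iq(v)\ge-\tau/2$. The clipped point thus satisfies (9). ∎
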